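# Deterministic Ranking from Pairwise Classifiers Has No Regret Transform on Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Beygelzimer, Langford, and Sorkin state that ordering by the number of wins turns pairwise classification regret $r$ into AUC regret at most $4r$ (later $2r$), even when the examples in a sample are arbitrarily dependent. We show that, if the classifier sees only the pair, no such bound holds for their algorithm or for any deterministic ranker. For every $n\ge3$ there is a classifier such that every deterministic ranker, fixed before the distribution, has AUC below $2/n$ on some distribution of $n$-element samples for which the classifier is optimal. The resulting lower bound of $1/2-2/n$ on the regret is asymptotically tight. We also consider arbitrary deterministic reductions that train non-adaptively and access features only through their classifiers. To have a regret transform, they must show some classifier $\Omega(\sqrt n)$ instances at once. Finally, when sample sizes may vary, we characterize the randomized rankers that have a regret transform.

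## 1 Introduction

We ask how well a sample can be ranked, given the best possible classifier for comparing two instances at a time. Each instance is positive or negative, and the positives should come first. The AUC of an ordering is the fraction of positive–negative pairs that it gets right, so a random ordering has expected AUC $1/2$.

Balcan, Beygelzimer, Langford, and Sorkin [BBLS06] train a classifier on pairs, run it on all pairs of the test sample, and order by the number of wins. Their main theorem bounds the AUC regret by four times the classification regret, and the constant was later reduced to two [BBB+08]. The theorem is stated for all joint distributions of a sample. In particular, which of two instances is better may depend on what else is in the sample.

We determine how far a guarantee of this generality can go.

1. **An optimal classifier can produce an almost reversed ranking** (Theorem 1). For a suitable classifier, every deterministic ranker has AUC below $2/n$ on some distribution of $n$-element samples on which the classification regret is zero. The ranker may inspect the features, evaluate the classifier anywhere, and use unlimited time, but it has no other information about the distribution. The minimax AUC regret at zero classification regret therefore tends to exactly $1/2$, which is what a random ordering guarantees.

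2. **Changing the binary problems does not help unless they become large** (Theorem 2). Consider a deterministic reduction that trains finitely many classifiers non-adaptively, with arbitrary label-dependent costs, and decodes from their predictions alone. If zero classification regret is to rule out positive AUC regret, some classifier must see $\Omega(\sqrt n)$ instances.

3. **A randomized ranker has regret factor 1 or has no regret transform** (Theorem 3). When sample sizes may vary, a transform exists exactly when the expected position of each instance equals its number of defeats. Randomized QuickSort has this property. Ordering by wins with random tie-breaking does not, and four instances give a counterexample to Theorem 1 of [BBLS06] as stated.

**Relation to the known regret bounds.** The proof in [BBLS06] conditions on the unlabeled sample and compares the given classifier with the best classifier *for that sample*. After averaging, the benchmark has become a classifier that sees the whole sample. Let $\Delta$ be the amount by which this benchmark outperforms the best classifier that sees only a pair. With the constant of [BBB+08], the argument bounds the AUC regret by $2r+\Delta$.

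The bound $2r$ is thus valid for i.i.d. examples, where $\Delta=0$, and for classifiers that receive the whole sample. The bound on losses is also unaffected. Ailon and Mohri [AM08] distinguish the two benchmarks, and they assume *pairwise independence of irrelevant alternatives* to make them coincide. Our results show that deterministic ranking needs some assumption of this kind, while randomized ranking does not.

**Relation to the known lower bounds.** Ailon and Mohri [AM08] use a three-cycle to show that no deterministic ranker has a regret factor below 2. That example, like the one in [BBLS06], consists of a single labeled sample, and on a single sample the factor 2 is attainable. We use many samples whose evidence cancels on each pair. The classifier then has no regret, although the ranker is wrong on almost every sample. The difficulty is to arrange this cancellation against an arbitrary ranker.

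## 2 Preliminaries

A *labeled sample* $S=(x,y)$ consists of distinct instances $x_1,\dots,x_n\in X$ and labels $y\in\{0,1\}^n$, with both labels present. Label 1 is *positive*. A pair is *mixed* if its labels differ, and $N(S)$ is the number of mixed pairs. Throughout, $D$ is a finitely supported distribution on labeled samples.

A *pairwise classifier* $c$ is a tournament on $X$, and we write $u\to v$ when $u$ beats $v$. An ordering is a transitive tournament in which earlier elements beat later ones. The *position* $\mathrm{pos}_u$ of $u$ in an ordering is the number of elements ahead of it. The loss $l(c,S)$ is the fraction of mixed pairs won by the negative instance. For an ordering this is $1-\mathrm{AUC}$.

The induced binary problem of [BBLS06] draws $S\sim D$ and then a uniformly random mixed pair, in random order. The error rate of $c$ on this problem is $e(c,D)=\mathbf E_S\,l(c,S)$. Put

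$$f_D(u,v)=\mathbf E_{S\sim D}\,\frac{\mathbf 1(u\text{ is positive in }S,\ v\text{ is negative in }S)}{N(S)} .$$

Then $e(c,D)=\sum_{u\to v}f_D(v,u)$. The best classifier decides each pair separately, so the *classification regret* is

$$r(c,D)=\sum_{u\to v}\big(f_D(v,u)-f_D(u,v)\big)_+ . \tag{1}$$

We call the summand the *deficit* of the arc $u\to v$.

A *ranker* $R$ maps each unlabeled sample to an ordering of it, possibly at random. It may depend on $c$ in any way, but it is fixed before $D$. The ranker Degree orders by decreasing number of wins within the sample. Writing $l(R,D)$ for the expected loss, the *AUC regret* is

$$r_{\mathrm{AUC}}(R,D)=l(R,D)-\min_\pi e(\pi,D),$$

where $\pi$ ranges over orderings of $X$. The losses of an ordering and its reverse sum to 1, and every ordering is a classifier. Hence

$$l(R,D)-\tfrac12\ \le\ r_{\mathrm{AUC}}(R,D)\ \le\ l(R,D)-e(c,D)+r(c,D). \tag{2}$$

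A *regret transform* is a bound $r_{\mathrm{AUC}}\le\phi(r)$, valid for all $D$, with $\phi(0)=0$.

We will twice use Ramsey's theorem [R30]: if the $k$-subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $k$-subsets of one color.

## 3 Deterministic Rankers: A Lower Bound

Fix $n\ge3$ and let $X=[n]\times\mathbb N^n$. The instance $(i,a)$ belongs to *class* $i$. For $i<j$, the classifier $c$ lets $(i,a)$ beat $(j,b)$ if and only if $a_j>b_i$. Within a class, $c$ is arbitrary.

**Theorem 1.** *For every deterministic ranker $R$ there is a distribution $D$ on labeled samples of size exactly $n$ such that*

$$r(c,D)=0\qquad\text{and}\qquad l(R,D)>1-\frac2n .$$

*In particular, $r_{\mathrm{AUC}}(R,D)>\frac12-\frac2n$.*

The theorem covers, for example, any deterministic choice of a minimum feedback arc set ordering. The constant $1/2$ is optimal. Indeed, Degree satisfies $l(\text{Degree},D)\le2e(c,D)$ however ties are broken [BBB+08], so (2) gives

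$$r_{\mathrm{AUC}}(\text{Degree},D)\le\tfrac12\,l(\text{Degree},D)+r(c,D)\le\tfrac12+r(c,D).$$

The proof labels the ranker's first choice negative. To keep the classifier nearly optimal, we need a random tournament in which players that are chosen first more often lose to players that are chosen first less often. The following lemma, proved at the end of the section, supplies one.

**Lemma 1.** *Let $\tau$ map tournaments on $[n]$ to $[n]$, and let $\varepsilon>0$. There is a distribution $\mu$ on tournaments such that, with $p_i=\Pr_{T\sim\mu}[\tau(T)=i]$:*

*(a) if $i\to j$ in some tournament in the support of $\mu$, then $p_i\le p_j+\varepsilon$;*

*(b) the pairs on which the tournaments in the support do not all agree form a forest.*

*Proof of Theorem 1.* An $n\times n$ matrix $M$ of distinct natural numbers defines a sample $x(M)$, whose $i$th instance is $(i,\text{row }i\text{ of }M)$. In this sample, $x_i\to x_j$ if and only if $M_{ij}>M_{ji}$.

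*Step 1: removing the ranker's dependence on features.* Call the one-element and two-element subsets of $[n]$ *cells*, and list them in a fixed order. Given a set of $n^2$ natural numbers, deal them out to the cells in increasing order, one to each singleton and two to each pair. Given also a tournament $T$ on $[n]$, form a matrix as follows. The number of $\{i\}$ goes to $M_{ii}$. The numbers of $\{i,j\}$ go to $M_{ij}$ and $M_{ji}$, with the larger one in the row of the winner in $T$.

Color the set of numbers by the function that sends $T$ to the class of the instance that $R$ ranks first in $x(M)$. There are finitely many colors. By Ramsey's theorem, there is an infinite $H\subseteq\mathbb N$ all of whose $n^2$-subsets have the same color $\tau$.

*Step 2: hiding the tournament from each pair.* Let $L$ be large. Give the cells disjoint blocks of $H$, increasing in the order of the cells. A singleton gets $n-1$ numbers and a pair gets $L+1$.

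For a tournament $T$, define a random matrix $M^T$, independently across cells. A singleton takes a uniform element of its block. A pair takes one of the $L$ pairs of neighboring elements of its block, uniformly, and puts the larger one in the winner's row. By Step 1, $R$ always ranks the instance of class $\tau(T)$ first in $x(M^T)$.

Let $\nu^T_{ij}$ be the law of $(x_i,x_j)$ in this sample. Suppose that $T$ and $T'$ agree on $\{i,j\}$. Then $(M_{ii},M_{jj},M_{ij},M_{ji})$ has the same law under both. The other $2(n-2)$ entries of rows $i$ and $j$ are independent of these and of each other. Each is uniform on its block with one endpoint removed, so its two laws are within $2/L$ in $\ell_1$. Therefore

$$\|\nu^T_{ij}-\nu^{T'}_{ij}\|_1\le 4n/L. \tag{3}$$

*Step 3: a distribution with small classification regret.* Apply Lemma 1 to $\tau$. Let $D_0$ draw $T\sim\mu$, draw the sample $x(M^T)$, and label $x_{\tau(T)}$ negative and all other instances positive. Then $l(R,D_0)=1$. We bound the total deficit between each two classes $i$ and $j$.

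Suppose first that $\{i,j\}$ is outside the forest, with $i\to j$ throughout the support. Whenever $u$ of class $i$ and $v$ of class $j$ occur together, we have $u\to v$ and

$$f_{D_0}(v,u)-f_{D_0}(u,v)=\frac1{n-1}\sum_T\mu(T)\big[\mathbf 1(\tau(T)=i)-\mathbf 1(\tau(T)=j)\big]\,\nu^T_{ij}(u,v).$$

Replace every $\nu_{ij}^T$ by the law for one fixed tournament in the support. By (3) and Lemma 1(a), the total deficit between the two classes is at most

$$\frac{(p_i-p_j)_++4n/L}{n-1}\le\frac{\varepsilon+4n/L}{n-1}.$$

Now suppose that $\{i,j\}$ is in the forest. The total deficit is at most the total mass of mixed pairs between the two classes, which is $(p_i+p_j)/(n-1)$. Both orientations occur, so $|p_i-p_j|\le\varepsilon$. Root the trees so that a vertex with $p_i\ge1/n$ is a root, and charge each edge to its child. The forest contributes at most

$$\frac1{n-1}\sum_{i\text{ not a root}}(2p_i+\varepsilon)\le\frac{2(1-1/n)}{n-1}+\varepsilon=\frac2n+\varepsilon .$$

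Taking $\varepsilon$ small and $L$ large, we obtain $\rho:=r(c,D_0)<2/(n-2)$.

*Step 4: removing the remaining regret.* The *clones* of an instance $v$ occurring in $D_0$ are the $n-1$ instances obtained by letting its diagonal entry range over its block. The diagonal entry is uniform and independent of everything else, and $c$ ignores it when comparing different classes. So if $u\to v$ has positive deficit $d$, then $u$ beats every clone of $v$, and each of these arcs has deficit $d$.

For each arc $u\to v$ of positive deficit $d$, add to $D_0$, with weight $d$, the sample in which $u$ is positive and the $n-1$ clones of $v$ are negative. Together, these additions raise $f(u,v)$ by $(n-1)\cdot d/(n-1)=d$ on each such arc. They add no mass against any arc of $c$. All deficits are now zero, and the total weight added is $\rho$. After normalizing, we have a distribution $D$ with $r(c,D)=0$ and

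$$l(R,D)\ge\frac1{1+\rho}>1-\frac2n .$$

The bound on the AUC regret follows from (2). ∎

The theorem does not depend on ties between optimal classifiers. In Step 4, we may add a further small weight for every arc that occurs as a mixed pair. Then $c$ gives the unique optimal answer on every such pair, and the strict inequality survives.

**Auxiliary Lemma.** It remains to prove Lemma 1.

*Proof.* For $i<j$, choose numbers $\lambda_{ij}\in(0,\varepsilon)$ that are linearly independent over $\mathbb Q$, and put $\lambda_{ji}=-\lambda_{ij}$. Call $T$ *compatible* with a probability vector $p$ if $p_i-p_j\le\lambda_{ij}$ for every arc $i\to j$ of $T$. Each pair has at least one permitted orientation, so compatible tournaments exist. With $\mathbf e_i$ denoting the $i$th unit vector, let

$$\Phi(p)=\mathrm{conv}\{\mathbf e_{\tau(T)}: T\text{ is compatible with }p\}.$$

There are finitely many tournaments, and each is compatible with a closed set of vectors. So $\Phi$ has a closed graph, and its values are nonempty convex subsets of the probability simplex. By Kakutani's theorem [K41], any such map has a point $p\in\Phi(p)$. That is, some distribution $\mu$ on tournaments compatible with $p$ satisfies $p_i=\Pr_\mu[\tau(T)=i]$ for all $i$.

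Compatibility gives (a). If both orientations of $\{i,j\}$ occur, then $p_i-p_j=\lambda_{ij}$. Summing these equations around a cycle would give a nontrivial integer relation among the $\lambda_{ij}$. This proves (b). ∎

## 4 General Reductions: A Lower Bound on Arity

Theorem 1 fixes the binary problem and lets the ranker vary. We now let both vary.

A *deterministic reduction* for samples of size $n$ has a finite set $A$ of binary problems. Problem $a$ has a *scope* $J_a\subseteq[n]$, and a cost $\kappa_a(y,b)\ge0$ for predicting the bit $b$ when the sample has labels $y$. Its classifier $c_a$ sees only $x_{J_a}=(x_j)_{j\in J_a}$. The classifier is *optimal* if it minimizes $\mathbf E_D\,\kappa_a(y,c_a(x_{J_a}))$. A decoder $F$ maps the vector of predictions in $\{0,1\}^A$ to an ordering of $[n]$.

Binary labels and importance weights may thus be arbitrary functions of the entire label vector. They may not depend on the features or on other classifiers, and the decoder sees only the predictions.

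The *arity* of the reduction is $\max_a|J_a|$. The reduction is *consistent* if, for every $X$ and $D$, every choice of optimal classifiers gives AUC regret at most zero. Any regret transform implies consistency. Arity $n$ is sufficient, by the argument of [BBLS06] applied to classifiers that see the whole sample.

**Theorem 2.** *Let $n\ge3$ and $t\ge2$. If there is a consistent deterministic reduction of arity at most $t$ for samples of size $n$, then*

$$t\ge1+\sqrt{(n-2)/13}.$$

In the distributions we use, each instance records its index in the sample. The bound therefore also applies when problems with different scopes share one classifier, as in [BBLS06].

We derive the theorem from the following lemma, whose proof occupies the rest of the section.

**Lemma 2.** *Under the hypothesis of Theorem 2, one can assign to each $U\subseteq[n]$ and each tournament $T$ on $U$ an ordering $\pi(U,T)$ of $U$ such that:*

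*(a) if $T$ is transitive, then $\pi(U,T)=T$;*

*(b) for every tournament $T$ on $[n]$ and every $i$, the position of $i$ in $\pi(U,T|_U)$, for $U\ni i$, is a polynomial of degree at most $t$ in the indicator vector of $U\setminus\{i\}$.*

*Proof of Theorem 2.* Call a triple $(i,j,k)$ of distinct indices *good* if $\pi$ puts $i$ first on the cycle $i\to j\to k\to i$. Exactly one of the three rotations of a triple is good. So, with $m=n-1$, some $i$ is the first entry of at least $m(m-1)/3$ good triples. Fix this $i$.

Split the other indices uniformly at random into sets $P$ and $Q$. Each ordered pair lands in $P\times Q$ with probability $1/4$. Hence some split has $G\ge m(m-1)/12$ pairs $(j,k)\in P\times Q$ with $(i,j,k)$ good.

Define a tournament $T$ in which $i$ beats $P$ and loses to $Q$. For $j\in P$ and $k\in Q$, let $j\to k$ exactly when $(i,j,k)$ is good. The remaining arcs are arbitrary.

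Let $g(s)$ be the average position of $i$ in $\pi(U,T|_U)$, where $U$ consists of $i$ and $s$ random other indices. The average of a multilinear monomial of degree $d$ is $\binom sd/\binom md$. By Lemma 2(b), $g$ is therefore given by a polynomial of degree at most $t$. Also $0\le g(s)\le s$ for $s=0,\dots,m$. It follows that $h(s)=g(s)/s$ is a polynomial of degree at most $t-1$, with values in $[0,1]$ at $s=1,\dots,m$.

For $s\le2$, the tournament $T|_U$ is transitive unless $U$ consists of $i$ and one of the $G$ good pairs. In the transitive case, the position of $i$ is $|U\cap Q|$. For a good pair it is 0, while $|U\cap Q|=1$. Thus

$$h(1)=\frac{|Q|}m,\qquad h(2)=\frac{|Q|}m-\frac{G}{m(m-1)}\le h(1)-\frac1{12}.$$

Let $\gamma=\max_{[1,m]}|h'|$, so that $\gamma\ge1/12$. Every point of $[1,m]$ is within $1/2$ of an integer in that interval, so $h$ takes values in $[-\gamma/2,\,1+\gamma/2]$ there.

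Markov's inequality for polynomials (see [NS94]) states that if a polynomial of degree $d$ maps an interval of length $\ell$ into an interval of length $w$, then its derivative there is at most $d^2w/\ell$ in absolute value. Hence

$$(t-1)^2\ge\frac{\gamma\,(m-1)}{1+\gamma}\ge\frac{n-2}{13}.\qquad∎$$

*Proof of Lemma 2.* Take $X=[n]\times\mathbb R$, and use only samples with exactly one positive instance. Given a *signal* $\theta\in[-2,2]^n$ with mean $\bar\theta$, let index $k$ be the positive one with probability

$$p_k(\theta)=\tfrac1n+\varepsilon(\theta_k-\bar\theta),$$

where $0<\varepsilon\le1/(4n)$. An ordering then has expected loss

$$\frac12+\frac{\varepsilon}{n-1}\sum_k(\theta_k-\bar\theta)\,\mathrm{pos}_k. \tag{4}$$

Define the affine function

$$m_a(\theta)=\sum_kp_k(\theta)\big(\kappa_a(\mathbf e_k,0)-\kappa_a(\mathbf e_k,1)\big).$$

For problem $a$, call the bit 1 *optimal at* $\theta$ if $m_a(\theta)\ge0$, and the bit 0 optimal at $\theta$ if $m_a(\theta)\le0$. Choose $\varepsilon$ so small that each $m_a$ with $m_a(0)\ne0$ has constant sign on $[-2,2]^n$. Then a bit that is optimal at any signal is also optimal at $0$.

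We specify a distribution by giving the law of $x$ and a signal $\theta(x)$. Since $m_a$ is affine, $c_a$ is optimal exactly when its prediction is always optimal at $\mathbf E[\theta(x)\mid x_{J_a}]$. Write $\theta^J$ for $\theta$ with the coordinates outside $J$ set to zero.

**Claim 1.** *Let $\theta$ be a signal, and suppose that $b_a$ is optimal at $\theta^{J_a}$ for every $a$. Then $F(b)$ puts $j$ ahead of $k$ whenever $\theta_j>\theta_k$.*

*Proof.* Take independent uniform signs $s_j$. Let $x_j=(j,s_j\theta_j)$, and let the signal be $(s_j\theta_j)_j$. Its conditional expectation given $x_J$ is obtained by setting the coordinates outside $J$ to zero. So some choice of optimal classifiers outputs $b$ on the sample with all signs positive.

Order $X$ by decreasing second coordinate, breaking ties by the first. This one ordering minimizes (4) on every sample. A consistent reduction must therefore also minimize (4) on every sample of positive probability. The minimizers are exactly the orderings that sort the signal in decreasing order. ∎

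**Claim 2.** *Let $b:\{0,1\}^n\to\{0,1\}^A$ be such that each $b_a(z)$ depends only on $z_{J_a}$ and is optimal at $0$. Then the position of each index in $F(b(z))$ is a polynomial of degree at most $t$ in $z$.*

*Proof.* Let $z$ be uniform, and let $\mathrm{pos}(z)$ be the vector of positions in $F(b(z))$. Fix $K\subseteq[n]$ with $|K|>t$, and put

$$\chi(z)=(-1)^{\sum_{j\in K}z_j},\qquad q=\mathbf E[\chi(z)\,\mathrm{pos}(z)].$$

It suffices to show that this Fourier coefficient $q$ vanishes. Its coordinates have absolute value below $n$. They sum to zero, because the positions have a constant sum.

Let $x_j=(j,z_j)$, with signal $\chi(z)q/n$. Conditioned on any $t$ or fewer instances, the signal has mean zero. So the classifiers $b_a$ are optimal. Since $t\ge2$, we also have $f_D(u,v)=f_D(v,u)$ for all $u,v$, so every ordering of $X$ has loss $1/2$. By (4), the reduction has loss

$$\frac12+\frac{\varepsilon\,\|q\|_2^2}{n(n-1)} .$$

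Consistency forces $q=0$. ∎

It remains to encode tournaments as predictions. Let $\beta_a(\theta)=\mathbf 1(m_a(\theta^{J_a})>0)$. This bit is optimal at $\theta^{J_a}$.

Given numbers $h_1>\dots>h_n$ from $\{1/2,1/3,\dots\}$, a set $U\subseteq[n]$, and an ordering $\sigma$ of $[n]$, form the signal

$$\theta_j=\mathbf 1(j\in U)+h_k,\qquad\text{where }j\text{ is the }k\text{th element of }\sigma. \tag{5}$$

Color $\{h_1,\dots,h_n\}$ by the function $(U,\sigma)\mapsto\beta(\theta)$. Ramsey's theorem gives an infinite set $H=\{\eta_1>\eta_2>\cdots\}$ on which the color is constant. Denote this common function by $\beta(U,\sigma)$. It has two useful properties.

First, $\beta_a(U,\sigma)$ depends only on $U\cap J_a$ and the restriction of $\sigma$ to $J_a$. To see this, assign $\eta_{kn}$ to the $k$th element of $J_a$ in that restriction. The gaps leave room to complete the assignment within $H$ for any $\sigma$ with the given restriction, and $\theta^{J_a}$ does not depend on the completion.

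Second, $\beta_a(U,\sigma)$ is optimal at $(\mathbf 1_U)^{J_a}$, and hence at $0$. This follows from the continuity of $m_a$ on letting $h_1,\dots,h_n$ tend to zero within $H$.

Now let $T$ be a tournament on $U$. Set $b_a(U,T)=\beta_a(U,\sigma_a)$, where $\sigma_a$ is any ordering that arranges $J_a$ as follows. It starts with $U\cap J_a$, ordered by $T$ if $T$ is transitive on this set and by index otherwise. It continues with $J_a\setminus U$, ordered by index. By the first property, $b_a(U,T)$ is well defined and depends only on $U\cap J_a$ and the restriction of $T$ to it.

By the second property and Claim 1 with $\theta=\mathbf 1_U$, the ordering $F(b(U,T))$ puts $U$ ahead of its complement. Let $\pi(U,T)$ be its restriction to $U$. Members of $U$ have the same positions in both orderings, so Claim 2, with $z=\mathbf 1_U$, gives (b).

If $T$ is transitive, a single $\sigma$ can serve as every $\sigma_a$: list $U$ according to $T$, then its complement by index. Then $b(U,T)=\beta(\theta)$ for a signal (5) that strictly decreases along $\sigma$. Claim 1 gives (a). ∎

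Theorem 2 leaves the least consistent arity between $\Omega(\sqrt n)$ and $n$. Unlike Theorem 1, it shows only that the AUC regret can be positive, with no uniform bound on its size.

## 5 Randomized Rankers: Regret Transform

We return to pairwise classifiers. For an instance $u$ in a sample, let $k_u$ be the number of instances in the sample that beat it. Call a ranker *unbiased for $c$* if $\mathbf E\,\mathrm{pos}_u=k_u$ for every sample and every $u$ in it.

**Theorem 3.** *Let $c$ be a pairwise classifier and let $R$ be a possibly randomized ranker, defined on samples of all sizes. If $R$ is unbiased for $c$, then $r_{\mathrm{AUC}}(R,D)\le r(c,D)$ for every $D$. Otherwise there is a $D$, whose samples may differ in size, with $r(c,D)=0$ and $r_{\mathrm{AUC}}(R,D)>0$.*

*Proof.* Let $W$ be the set of positives in a sample. Games within $W$ account for $\binom{|W|}2$ defeats, so $c$ errs on $\sum_{u\in W}k_u-\binom{|W|}2$ mixed pairs. The same formula holds for an ordering, with $\mathrm{pos}_u$ in place of $k_u$. An unbiased ranker thus has $l(R,D)=e(c,D)$, and (2) gives the first statement.

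Suppose that $R$ is biased on a sample of size $n$. Positions and defeats both sum to $\binom n2$, so some $u$ has $\mathbf E\,\mathrm{pos}_u>k_u$. Give weight $n-1$ to this sample, with $u$ as its only positive. For each $v$ in it that beats $u$, give weight 1 to the sample $\{v,u\}$ with $v$ positive. Normalize to obtain $D$.

Every deficit is zero. An ordering of $X$ that starts with $u$ has loss $k_u/(n-1+k_u)$. Counting only the ranker's loss on the first sample,

$$r_{\mathrm{AUC}}(R,D)\ge\frac{\mathbf E\,\mathrm{pos}_u-k_u}{n-1+k_u}>0.\qquad∎ \tag{6}$$

Ailon and Mohri [AM08] prove that, on every labeled sample, QuickSort with uniformly random pivots has expected loss equal to the loss of $c$. Taking samples with one positive shows that it is unbiased. Its regret bound therefore needs no independence assumption. So arity 2 suffices with randomization, against $\Omega(\sqrt n)$ in Theorem 2.

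Random tie-breaking is not enough, as the next two examples show.

*Example 1.* Take the tournament with arcs $1\to2$, $1\to3$, $2\to3$, $2\to4$, $3\to4$, $4\to1$. Instances 3 and 4 each have two defeats, and Degree puts them in positions 2 and 3. Under any tie-breaking rule, one of them has expected position at least $5/2$. By (6), Degree has AUC regret at least $1/10$ on a distribution with zero classification regret.

*Example 2.* Let $k\ge1$ and $n=2k+2$. Take a regular tournament on $2k+1$ instances, and two disjoint $k$-subsets $H_1,H_2$ of it. Add instances $q_1,q_2$, where $q_s$ beats $H_s$ and loses to the other $k+1$ original instances. Sample $S_s$ consists of the original instances and $q_s$, with positives $H_s\cup\{q_s\}$.

In both samples every positive has $k$ wins and every negative has $k+1$. So Degree has AUC zero, however it breaks ties. Under the uniform mixture of $S_1$ and $S_2$, pairs between $H_1$ and $H_2$ have no deficit. The classification regret is therefore at most $1-k^2/(k+1)^2<4/n$.

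Cancel each remaining deficit by adding a two-element sample of that weight, with the winner labeled positive, and normalize. The classifier is now optimal, while Degree has AUC below $4/n$. The whole domain has only $n+1$ instances.

## 6 Relation to Other Related Work

Learning a pairwise preference function and then converting it to an ordering goes back to Cohen, Schapire, and Singer [CSS99]. The closest work to ours is [AM08]. The first half of Theorem 3 is an immediate consequence of a loss identity like theirs. The second half starts from a single bad sample, as their lower bound does, and adds samples that cancel the classifier's regret.

Duchi, Mackey, and Jordan [DMJ13] show that many convex surrogates are inconsistent for general pairwise ranking losses. Their obstacles are the form of the surrogate and computational hardness. Our lower bounds concern binary labels, unrestricted classifiers, and unlimited computation. They arise because each classifier sees only part of the sample.

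Several of our tools are borrowed. Using Ramsey's theorem to make an algorithm depend only on order patterns follows Yao [Y81]. Hiding a comparison in two neighboring random numbers is familiar from the guessing game discussed by Cover [C87]. Choosing outcomes against a deterministic prediction recalls Oakes's argument on calibration [O85]. The proof of Theorem 2 ends with the symmetrization of Minsky and Papert [MP69] and the degree argument of Nisan and Szegedy [NS94].
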